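# How Many Cutting Planes Does Multiple Kernel Clustering Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

*Multiple kernel clustering (MKC)* is trained by a cutting plane algorithm over $2^n$ non-convex constraints that share one slack variable. It has been claimed that $O(C/\epsilon^2)$ of them suffice, where $C$ is the regularization parameter and $\epsilon$ is the tolerance. In this paper, we show that for normalized kernels with $\ell_2$-constrained weights, the true worst-case number is $\exp(\Theta(C/\epsilon))$. The upper bound is independent of the sample size, the dimension and the number of kernels. The lower bound holds for every working set that approximates the optimal value. It also holds for the algorithm run with the warm-started concave-convex procedure. Moreover, for fixed $C$ we determine the dependence on the constraint on the kernel weights: with $\ell_1$ weights and a large number $M$ of kernels, the count becomes $M^{\Theta(1/\epsilon^2)}$. Finally, the multi-class formulation can need exponentially many constraints in $n$ even when $C$ and $\epsilon$ are fixed.

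## 1 Introduction

The *cutting plane* method [6] is a standard way to train *support vector machines (SVM)*. Joachims [4] showed that only $O(C/\epsilon^2)$ of the $2^n$ constraints in the one-slack SVM are ever generated. The bound was later improved to $O(C/\epsilon)$ [12], and this dependence on $\epsilon$ is tight [15]. The same design has been applied to *maximum margin clustering (MMC)* [14, 17, 18]. Zhao, Kwok and Zhang [16] use it in *multiple kernel clustering (MKC)*, where the labels, the hyperplane and a combination of $M$ kernels are learned together. They solve each relaxation by the *constrained concave-convex procedure (CCCP)*.

However, the constraints in clustering are not convex, so the supervised analysis does not apply. Lemma 3.2 of [16] bounds their number by $CR/\epsilon^2$, and Theorem 3.1 there treats $R$ as a constant to obtain a polynomial running time. But $R$ is defined as the maximum, over the run itself, of an expression with dual multipliers in its denominators, and these are never bounded from below. How many constraints are really needed is therefore left unanswered.

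To our knowledge, later work does not answer it either. One can exchange the two loops so that cutting planes are applied only to convex problems [13], or use a different bundle method [2], but both change the algorithm. Karnin et al. [5] prove hardness results for hard-margin clustering. These do not bound the number of constraints, since each relaxation is itself non-convex. Pirani [10] counts gradient cuts for difference-of-convex problems with a smooth convex part. The classical exponential example for Kelley's method [9] does not keep a strongly convex regularizer in the relaxation.

In this paper, we show that for the $\ell_2$ weights used in [16], and normalized kernels, the worst-case number of constraints is

$$(1.1)\qquad \exp\big(\Theta(C/\epsilon)\big).$$

Thus removing the labels exponentiates the supervised bound. The independence of sample size and dimension asserted in [16] is true, but the polynomial bound is false. The upper bound rests on an entropy estimate: the SVM solutions of all labelings together have metric entropy $O(C/\epsilon)$, whereas the usual estimate for the ball containing them is $O(C/\epsilon^2)$. For the lower bound with the CCCP, we make the algorithm simulate a shift register.

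The paper proceeds as follows. Section 2 recalls the formulation. Section 3 proves (1.1) and treats general $\ell_p$ weights. Section 4 analyzes the warm-started CCCP, Section 5 considers the multi-class case, and Section 6 concludes.

## 2 Multiple Kernel Clustering

In this section, we restate the two-class method of [16]. We write $|\cdot|$ for the Euclidean norm and $|\cdot|_\nu$ for the $\ell_\nu$ norm.

**2.1 Formulation** Let $\Phi(\mathbf x)=(\Phi_1(\mathbf x),\dots,\Phi_M(\mathbf x))\in\mathbb R^D$ collect the feature maps of the base kernels $K_1,\dots,K_M$. A hyperplane $(\mathbf v,b)$, with $\mathbf v=(\mathbf v_1,\dots,\mathbf v_M)$, has outputs $f_i=\langle\mathbf v,\Phi(\mathbf x_i)\rangle+b$. It must satisfy the class balance constraint $|\sum_{i=1}^n f_i|\le l$, where $0\le l\le n$.

The regularizer is $\frac12\sum_k|\mathbf v_k|^2/\beta_k$, with $\beta_k\ge0$ and $\sum_k\beta_k^p\le1$ for some $p\ge1$. Put

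$$q=\frac p{p-1},\qquad r=\frac{2p}{p+1},\qquad \|\mathbf v\|_{(\nu)}=\Big(\sum_k|\mathbf v_k|^\nu\Big)^{1/\nu},$$

with $q=\infty$ when $p=1$. Minimizing over $\boldsymbol\beta$ turns the regularizer into $\frac12\|\mathbf v\|^2$, where $\|\cdot\|=\|\cdot\|_{(r)}$ [8]. The dual norm is $\|\cdot\|_*=\|\cdot\|_{(2q)}$.

We normalize the data so that $\|\Phi(\mathbf x_i)\|_*\le1$. Equivalently, $\sum_k\beta_kK_k(\mathbf x_i,\mathbf x_i)\le1$ for all admissible $\boldsymbol\beta$. If the bound is $\kappa$ instead of $1$, rescaling replaces $C$ by $\kappa C$.

Each $\mathbf c\in\{0,1\}^n$ defines a constraint $L_{\mathbf c}(\mathbf f)\le\xi$, where

$$L_{\mathbf c}(\mathbf f)=\frac1n\sum_ic_i(1-|f_i|),\qquad L(\mathbf f)=\max_{\mathbf c}L_{\mathbf c}(\mathbf f)=\frac1n\sum_i(1-|f_i|)_+ .$$

The MKC objective and its relaxation to a working set $\Omega$ are

$$F=\tfrac12\|\mathbf v\|^2+CL(\mathbf f),\qquad F_\Omega=\tfrac12\|\mathbf v\|^2+C\max_{\mathbf c\in\Omega}L_{\mathbf c}(\mathbf f).$$

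We always include $\mathbf 0$ in $\Omega$, which encodes $\xi\ge0$.

**2.2 Cutting Plane Algorithm** For labels $\mathbf y\in\{-1,0,1\}^n$, consider the convex problem

$$(2.2)\qquad\min_{\mathbf v,b,\xi}\ \tfrac12\|\mathbf v\|^2+C\xi\quad\text{s.t.}\quad\forall\mathbf c\in\Omega:\ \frac1n\sum_ic_i(1-y_if_i)\le\xi,\qquad\Big|\sum_if_i\Big|\le l.$$

One CCCP step solves (2.2) with $\mathbf y$ equal to the signs of the current outputs.

> **Algorithm 1** (from [16]). Start with $\Omega=\{\mathbf 0\}$ and repeat the following round.
> 1. Obtain $(\mathbf v,b,\xi)$ as an optimal solution of (2.2) for some $\mathbf y$.
> 2. If $L(\mathbf f)\le\xi+\epsilon$, stop.
> 3. Add to $\Omega$ the most violated constraint, given by $c_i=1$ if and only if $|f_i|<1$.

Step 1 covers the CCCP with any initialization and any stopping rule. It also covers global minimization of $F_\Omega$, because a global minimizer solves (2.2) for its own signs.

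We call $\Omega$ *$\epsilon$-sufficient* if $\min F_\Omega\ge\min F-C\epsilon$. If a global minimizer of $F_\Omega$ passes the test in Step 2, then $\Omega$ is $\epsilon$-sufficient. Lower bounds on such sets therefore apply to Algorithm 1 with global minimization, and to every other way of selecting its constraints.

## 3 Analysis of the Number of Constraints

Let $q_\epsilon=\min\{q,\ \ln(2M)/\epsilon\}$. Throughout, $A$ is a sufficiently large absolute constant and $\epsilon_0>0$ is a sufficiently small one.

**THEOREM 3.1.** *Let $C\ge7$, $0<\epsilon\le\epsilon_0$ and $p\ge1$.*

*(a) On every data set, every run of Algorithm 1 adds at most $\exp(Aq_\epsilon C/\epsilon)$ constraints.*

*(b) There is a data set with one kernel and $n,D=O(C/\epsilon)$ on which, for all $l\le n/4$, every $\epsilon$-sufficient set has size at least $\exp(C/(A\epsilon))$.*

*(c) If $M\ge\epsilon^{-4}$, there is a data set with $M$ kernels on which, for all $l\le n/4$, every $\epsilon$-sufficient set has size at least $\exp(q_\epsilon/(A\epsilon))$.*

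Part (b) extends to any $M$ by adding zero kernels, so (1.1) holds for each fixed $p>1$. For fixed $C$ and $M\ge\epsilon^{-4}$, parts (a) and (c) give $\exp(\Theta(q_\epsilon/\epsilon))$ uniformly in $p$. At $p=1$, this is $M^{\Theta(1/\epsilon^2)}$.

**3.1 The Upper Bound** We first show that the iterates are separated, and then that there is little room for separated iterates.

Two known facts are needed, in which $\mathbf g$ is a standard Gaussian vector. The first is Sudakov's inequality [7, Theorem 3.18]: if $\mathbf h_1,\dots,\mathbf h_T$ have pairwise Euclidean distances at least $\eta$, then

$$(3.3)\qquad\eta\sqrt{\ln T}\le A_0\,\mathbb E\max_t\langle\mathbf h_t,\mathbf g\rangle$$

for an absolute constant $A_0$. The second is that for $2\le\nu<\infty$, the space $L_\nu$ satisfies $\|x+y\|^2+\|x-y\|^2\le2\|x\|^2+2(\nu-1)\|y\|^2$ [1]. Euclidean spaces embed isometrically in $L_\nu$, so this also holds for $\|\cdot\|_{(\nu)}$. Applying it to one symmetric summand at a time gives

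$$(3.4)\qquad\mathbb E\Big\|x+\sum_ig_i\phi_i\Big\|_{(\nu)}^2\le\|x\|_{(\nu)}^2+(\nu-1)\sum_i\|\phi_i\|_{(\nu)}^2 .$$

**LEMMA 3.1.** *If rounds $s<t$ both add a constraint, their outputs satisfy $|\mathbf f^s-\mathbf f^t|/\sqrt n>\epsilon/2$.*

*Proof.* Let $\mathbf c$ be added in round $s$, so that $L_{\mathbf c}(\mathbf f^s)=L(\mathbf f^s)$. Since $y_if_i\le|f_i|$, the slack in round $t$ is at least $L_{\mathbf c}(\mathbf f^t)$. Hence $L(\mathbf f^t)-L_{\mathbf c}(\mathbf f^t)>\epsilon$. The claim follows because $L$ and $L_{\mathbf c}$ are both $n^{-1/2}$-Lipschitz. □

**LEMMA 3.2.** *Let $\Psi:\mathbb R^n\to\mathbb R$ be convex, with $\mathbb E\Psi(\mathbf a+\tau\mathbf g)\le\Psi(\mathbf a)+\Lambda\tau^2$ for all $\mathbf a$ and all $\tau>0$. Suppose that $\mathbf h_t\in\partial\Psi(\mathbf a_t)$ and $|\mathbf a_t|\le1$ for $t=1,\dots,T$. If the $\mathbf h_t$ have pairwise distances at least $\eta$, then $\ln T\le\ln4+6A_0\Lambda/\eta$.*

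*Proof.* We begin with the Gaussian shift used in Talagrand's proof of the dual Sudakov inequality [7, Section 3.3]. The function

$$D_t(\mathbf z)=\Psi(\mathbf z)-\Psi(\mathbf a_t)-\langle\mathbf h_t,\mathbf z-\mathbf a_t\rangle$$

is non-negative, and $\mathbb ED_t(\mathbf a_t+\tau\mathbf g)\le\Lambda\tau^2$. By Markov's inequality, $E_t=\{D_t\le2\Lambda\tau^2\}$ has probability at least $1/2$ under $N(\mathbf a_t,\tau^2\mathbf I)$. The density of this law with respect to $N(\mathbf 0,\tau^2\mathbf I)$ has second moment $e^{|\mathbf a_t|^2/\tau^2}$. The Cauchy–Schwarz inequality thus gives $\Pr(\tau\mathbf g\in E_t)\ge e^{-1/\tau^2}/4$.

Consequently, some point $\mathbf z$ lies in $E_t$ for all $t$ in a set $I$ of size at least $Te^{-1/\tau^2}/4$. For $t\in I$, the subgradient inequality at $\mathbf a_t$ yields

$$\Psi(\mathbf z+\tau\mathbf g)\ge\Psi(\mathbf z)-2\Lambda\tau^2+\tau\langle\mathbf h_t,\mathbf g\rangle .$$

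Maximizing over $t\in I$ and taking expectations, we get $\mathbb E\max_{t\in I}\langle\mathbf h_t,\mathbf g\rangle\le3\Lambda\tau$. By (3.3),

$$\ln T\le\ln4+\tau^{-2}+(3A_0\Lambda\tau/\eta)^2 .$$

Choosing $\tau^2=\eta/(3A_0\Lambda)$ completes the proof. □

*Proof of Theorem 3.1(a).* Let $\phi_i=\Phi(\mathbf x_i)-\frac1n\sum_j\Phi(\mathbf x_j)$, so that $\|\phi_i\|_*\le2$. Define $\mathbf P\mathbf a=n^{-1/2}\sum_ia_i\phi_i$. We can write $f_i=\langle\mathbf v,\phi_i\rangle+\bar b$, and the balance constraint then reads $|\bar b|\le l/n\le1$.

Divide $[-1,1]$ into $\lceil8/\epsilon\rceil$ intervals of length at most $\epsilon/4$. Consider any $T$ rounds that add a constraint and have $\bar b$ in the same interval. By Lemma 3.1, their vectors $\mathbf h_t=\mathbf P^{\mathsf T}\mathbf v^t$ have pairwise distances at least $\epsilon/4$. We bound $T$ in two ways.

First, let $q<\infty$. With $\bar b$ fixed, optimality of $\mathbf v^t$ in (2.2) provides $\boldsymbol\alpha\in\operatorname{conv}\Omega\subseteq[0,1]^n$ such that $\frac Cn\sum_i\alpha_iy_i\phi_i$ is a subgradient of $\frac12\|\cdot\|^2$ at $\mathbf v^t$. This vector equals $C\mathbf P\mathbf a_t$, where $\mathbf a_t=(\alpha_iy_i/\sqrt n)_i$ satisfies $|\mathbf a_t|\le1$. By conjugacy, $\mathbf v^t$ is a subgradient of $\frac12\|\cdot\|_*^2$ at $C\mathbf P\mathbf a_t$. Hence

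$$\mathbf h_t\in\partial\Psi(\mathbf a_t)\qquad\text{for}\qquad\Psi(\mathbf a)=\tfrac C2\|\mathbf P\mathbf a\|_*^2 .$$

By (3.4), Lemma 3.2 applies with $\Lambda=4qC$, and so $\ln T=O(qC/\epsilon)$.

Second, let $q$ be arbitrary. Since $(\mathbf 0,0,1)$ is feasible in (2.2), we have $\|\mathbf v^t\|^2\le2C$. For $\nu=2\min\{q,1+\ln M\}$ we have $\|\cdot\|_*\le\|\cdot\|_{(\nu)}\le\sqrt e\,\|\cdot\|_*$. By (3.4),

$$\mathbb E\max_t\langle\mathbf h_t,\mathbf g\rangle\le\sqrt{2C}\,\mathbb E\|\mathbf P\mathbf g\|_*\le\sqrt{8eC\nu}.$$

Now (3.3) gives $\ln T=O(C\ln(2M)/\epsilon^2)$. Taking the smaller bound and summing over the intervals proves (a). □

**3.2 The Lower Bounds** We construct many nearly optimal hyperplanes such that each constraint is accurate at only a few of them. Both data sets consist of triples of samples with outputs $\zeta-\mu$, $\zeta$ and $\zeta+\mu$. The number $\mu$ is common to all triples, while $\zeta$ varies. Let $S(\zeta,\mu)=\sum_{j=-1}^1(1-|\zeta+j\mu|)_+$. Then $L=\frac13\mathbb ES$, where $\mathbb E$ now averages over the triples.

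**LEMMA 3.3.** *We have $S(\zeta,\mu)\ge\min\{2-|\mu|,\ 3-3|\zeta|\}$. Moreover, each $\mathbf c$ determines a number $\gamma\in[-1,1]$ for each triple such that, whenever $\mu=1$ and all $|\zeta|\le1$,*

$$(3.5)\qquad L=\tfrac13,\qquad L-L_{\mathbf c}\ge\tfrac13\,\mathbb E\big(|\zeta|-\gamma\zeta\big).$$

*Proof.* If $|\zeta|\le|\mu|$, two of the terms give $S\ge(1-|\zeta|)+(1-|\mu|+|\zeta|)=2-|\mu|$. Otherwise the three outputs have the same sign, and $S\ge3-3|\zeta|$.

For $\mu=1$ and $|\zeta|\le1$, the three values of $1-|f_i|$ are $\zeta$, $1-|\zeta|$ and $-\zeta$. Their positive parts sum to $1$. If the corresponding entries of $\mathbf c$ are $c_-,c_0,c_+$, the weighted sum is at most $1-|\zeta|+\gamma\zeta$, where $\gamma=c_--c_+$. □

On both data sets we will show that $\min F\ge C/2$. If $\Omega$ is $\epsilon$-sufficient, it then follows that

$$(3.6)\qquad F(\mathbf v,b)\le C/2+C\epsilon\quad\Longrightarrow\quad L-L_{\mathbf c}\le2\epsilon\ \text{ at }(\mathbf v,b)\text{ for some }\mathbf c\in\Omega .$$

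*Proof of Theorem 3.1(b).* Let $d=\lfloor C/(288\epsilon)\rfloor$, which is at least $C/2$. Take the linear kernel on the $6d$ samples

$$\big(j\sqrt{3/C},\ \sigma\mathbf e_k/2\big)\in\mathbb R^{1+d},\qquad j\in\{-1,0,1\},\quad\sigma=\pm1,\quad1\le k\le d.$$

They lie in the unit ball and have mean zero, so the balance constraint gives $|b|\le1/4$. For $\mathbf v=(\mu\sqrt{C/3},\mathbf u)$, the triple $(k,\sigma)$ has $\zeta=\sigma u_k/2+b$, and

$$F=\mathbb E\Big[\frac{C\mu^2}6+\frac{du_k^2}2+\frac C3S(\zeta,\mu)\Big].$$

If $S\ge2-|\mu|$, the bracket is at least $\frac C3(\mu^2/2+2-|\mu|)\ge C/2$. If $S\ge3-3|\zeta|$, it is at least

$$\frac{du_k^2}2+\frac{3C}4-\frac{C|u_k|}2\ge\frac{3C}4-\frac{C^2}{8d}\ge\frac C2 .$$

Thus $\min F\ge C/2$.

Now take $\mu=1$, $b=0$ and $\mathbf u=24\epsilon\,\mathbf z$ with $\mathbf z\in\{\pm1\}^d$. Then $F=C/2+288d\epsilon^2\le C/2+C\epsilon$. By (3.5),

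$$L-L_{\mathbf c}\ge4\epsilon\big(1-\langle\bar{\boldsymbol\gamma},\mathbf z\rangle/d\big),\qquad\text{where }\ \bar\gamma_k=\tfrac12(\gamma_{k,+}-\gamma_{k,-})\in[-1,1].$$

So $\mathbf c$ can serve in (3.6) only if $\langle\bar{\boldsymbol\gamma},\mathbf z\rangle\ge d/2$. By Hoeffding's inequality, this holds for at most a fraction $e^{-d/8}$ of the vectors $\mathbf z$. Hence $|\Omega|\ge e^{d/8}$. □

*Proof of Theorem 3.1(c).* Set

$$\eta^2=\min\{1,q\epsilon\},\qquad N=\Big\lfloor\frac{\eta^2}{(120\epsilon)^2}\Big\rfloor,\qquad B=\Big\lfloor\min\Big\{e^{q\epsilon},\frac M{2N}\Big\}\Big\rfloor,\qquad M_0=2NB.$$

Here $N\ge1$ and $2N\le\epsilon^{-2}\le\sqrt M$, so $B\ge1$. We use $M_0$ one-dimensional feature maps, indexed by $(k,\pm)$ for $1\le k\le NB$, and let the other kernels be zero. The samples are indexed by $j\in\{-1,0,1\}$ and $\boldsymbol\sigma\in\{\pm1\}^{NB}$, with features

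$$\Phi_{k,\pm}=\sqrt{3/C}\;M_0^{-1/(2q)}\,(j\pm\sigma_k/4).$$

They have dual norm at most $1$ and mean zero. Put $\mathbf w=\sqrt{3/C}\,M_0^{-1/(2q)}\mathbf v$ and $u_k=w_{k,+}-w_{k,-}$. Then $\mu$ is the sum of the entries of $\mathbf w$, and

$$\zeta=\langle\boldsymbol\sigma,\mathbf u\rangle/4+b,\qquad\tfrac12\|\mathbf v\|^2=\tfrac C6M_0^{1/q}|\mathbf w|_r^2\ge\tfrac C6|\mathbf w|_1^2 .$$

Since $|\mu|\le|\mathbf w|_1$ and $|\zeta|\le(|\mathbf w|_1+1)/4$, Lemma 3.3 gives $S\ge2-|\mathbf w|_1$. Therefore $\min F\ge C/2$ again.

Split the indices $k$ into $N$ groups of size $B$. In each group choose one index $k$ and a sign $z_k$, uniformly and independently. Set $w_{k,\pm}=(1\pm\eta z_k)/(2N)$ for the chosen indices, and set all other entries and $b$ to zero. Then

$$\mu=|\mathbf w|_1=1,\qquad M_0|\mathbf w|^2=B(1+\eta^2)\le e^{2q\epsilon},\qquad|\mathbf u|=\eta/\sqrt N\ge120\epsilon .$$

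Hölder's inequality $|\mathbf w|_r\le|\mathbf w|_1^{1-1/q}|\mathbf w|^{1/q}$ gives $F\le\frac C6e^{2\epsilon}+\frac C3\le\frac C2+C\epsilon$.

Fix $\mathbf c$ and let $\bar{\boldsymbol\gamma}=\mathbb E[\gamma\boldsymbol\sigma]$. Bessel's inequality gives $|\bar{\boldsymbol\gamma}|\le1$. By (3.5) and Khintchine's inequality $\mathbb E|\langle\boldsymbol\sigma,\mathbf u\rangle|\ge|\mathbf u|/\sqrt2$ [11],

$$L-L_{\mathbf c}\ge\tfrac1{12}\big(|\mathbf u|/\sqrt2-\langle\bar{\boldsymbol\gamma},\mathbf u\rangle\big).$$

Since $2\epsilon\le|\mathbf u|/60$, the constraint $\mathbf c$ can serve in (3.6) only if $\langle\bar{\boldsymbol\gamma},\mathbf u\rangle\ge|\mathbf u|/2$, that is,

$$(3.7)\qquad\sum_{k\text{ chosen}}z_k\bar\gamma_k\ge\sqrt N/2 .$$

By Hoeffding's inequality, (3.7) has probability at most $e^{-N/8}$. For a second bound, call $k$ large if $|\bar\gamma_k|>1/(4\sqrt N)$. There are at most $16N$ large indices, and the others contribute at most $\sqrt N/4$ to (3.7). By Cauchy–Schwarz, at least $N/16$ large indices must be chosen. This has probability at most $2^{16N}B^{-N/16}$.

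Using the first bound for $B<2^{512}$ and the second otherwise, we find that $\ln|\Omega|$ is at least a constant multiple of $N\ln(2B)$. Finally, $N\ge\eta^2/(2(120\epsilon)^2)$ and $2B\ge\max\{2,\min\{e^{q\epsilon},\sqrt M\}\}$. So $N\ln(2B)$ is at least a constant multiple of $\epsilon^{-2}\min\{q\epsilon,\ln(2M)\}=q_\epsilon/\epsilon$. □

## 4 The Warm-Started CCCP

A local solver may stop before its working set is $\epsilon$-sufficient, so the lower bounds above do not cover it. In this section, we show that it can be just as slow. The first round returns $\mathbf v=\mathbf 0$, so the second needs an initial hyperplane. We call a run *warm-started* if each later round starts the CCCP from the preceding solution. The CCCP is run until it reaches a fixed point.

**THEOREM 4.1.** *Let $C\ge7$ and $0<\epsilon\le\epsilon_0$. There are a data set with one linear kernel and $n,D=O(C/\epsilon)$, and a non-empty open set of initial hyperplanes, such that for all sufficiently small $l\ge0$ the warm-started run adds at least $\exp(C/(A\epsilon))$ constraints. In each of these rounds, the CCCP reaches its fixed point within two steps.*

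The running time analysis in [16] assumes that each round takes fewer than ten CCCP steps. Theorem 4.1 refutes its polynomial bound even under that assumption.

The proof uses two lemmas. The first builds a threshold network with a long, nearly orthogonal orbit from classical shift register sequences [3]. The second shows that a reduced form of the algorithm follows this orbit. Fix $\delta=10^{-3}$.

**LEMMA 4.1.** *For all large $d$, with $N=4001d+1$ and $T=\lfloor e^{\delta^2d/20}\rfloor$, there are $\mathbf W\in[-1,1]^{N\times N}$ and $\mathbf y_0,\dots,\mathbf y_T\in\{\pm1\}^N$ with the following properties. For $t<T$, the vector $\mathbf W\mathbf y_t$ has no zero entry and has signs $\mathbf y_{t+1}$. For $s\ne t$, we have $|\langle\mathbf y_s,\mathbf y_t\rangle|\le\delta N$.*

*Proof.* Let $\omega$ generate the multiplicative group of $\mathbb F_{2^d}$, choose $\chi\in\mathbb F_{2^d}$ uniformly, and put $x_t=(-1)^{\operatorname{Tr}(\chi\omega^t)}$ for $t\in\mathbb Z$. Since $1,\omega,\dots,\omega^{d-1}$ is a basis over $\mathbb F_2$, we have $\omega^{4000d+1}=\sum_{k\in Q}\omega^k$ for some $Q\subseteq\{0,\dots,d-1\}$. Let $R_t=\sum_{k\in Q}(1-x_{t+k})/2$.

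The state $\mathbf y_t$ consists of a constant entry $1$, the register $x_t,\dots,x_{t+4000d-1}$, and the $d$ entries $o_{t,j}=\operatorname{sgn}(R_{t-1}-j+\frac12)$ for $1\le j\le d$. The new register entry at time $t+1$ is

$$x_{t+4000d}=(-1)^{R_{t-1}}=1+\sum_{j=1}^d(-1)^j(1+o_{t,j}).$$

Hence every entry of $\mathbf y_{t+1}$ is the sign of a fixed linear form that does not vanish at $\mathbf y_t$. Scaling these forms gives $\mathbf W$.

For $0\le s<t\le T$ we have $\omega^s\ne\omega^t$. Thus, for any $d$ consecutive values of $i$, the products $x_{s+i}x_{t+i}=(-1)^{\operatorname{Tr}(\chi(\omega^s+\omega^t)\omega^i)}$ are independent uniform signs. Their sum exceeds $\delta d/2$ in absolute value with probability at most $2e^{-\delta^2d/8}$. By a union bound, some $\chi$ avoids this event for all pairs $s,t$ and all $4000$ blocks of the register. Then $|\langle\mathbf y_s,\mathbf y_t\rangle|\le2d+d+1\le\delta N$. □

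**4.1 The Reduced Process** Write $\mathbf u=(u_1,u_2,\mathbf w)\in\mathbb R^{2+N}$, and let $B=\sqrt{N/\delta}$ and $\theta_i=u_i/B$. Define

$$H(\mathbf u)=4B|u_1|+B|u_2|+\sum_k|w_k|,$$

$$
\begin{aligned}
G(\mathbf u)={}&(3B^2-1.35N)|\theta_1|+N\max\{|\theta_2|,|\theta_1|/2\}\\
&+\sum_k\Big[0.5\max\{|w_k|,|\theta_1|/2\}+0.6\max\big\{|w_k-\tfrac\delta N(\mathbf W\mathbf w)_k|,\ |\theta_1|\big\}\Big].
\end{aligned}
$$

The process maintains a point and a finite set $\Gamma$ of vectors. A *step* moves from $\hat{\mathbf u}$ to the unique minimizer of

$$(4.8)\qquad\tfrac12|\mathbf u|^2-\langle\nabla H(\hat{\mathbf u}),\mathbf u\rangle+\max_{\mathbf g\in\Gamma}\langle\mathbf g,\mathbf u\rangle .$$

A *round* takes steps until it reaches a fixed point $\mathbf u$, records the *violation* $G(\mathbf u)-\max_{\mathbf g\in\Gamma}\langle\mathbf g,\mathbf u\rangle$, and then adds $\nabla G(\mathbf u)$ to $\Gamma$.

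**LEMMA 4.2.** *Start from $\mathbf u^\circ=(4B,B,\mathbf y_0)$ and $\Gamma=\{\mathbf 0\}$. Each of the first $T$ rounds reaches a fixed point within two steps and has violation at least $0.7N$. Every point visited has non-zero coordinates, with $|\theta_1|\le4$ and $|\theta_2|,|w_k|\le1$. At the fixed points, no maximum in $G$ is tied.*

*Proof.* We repeatedly use the following optimality condition. If $\mathbf g\in\Gamma$ attains the maximum in (4.8) at the point $\nabla H(\hat{\mathbf u})-\mathbf g$, then that point is the minimizer.

Since $\nabla H(\mathbf u^\circ)=\mathbf u^\circ$, the first round stays at $\mathbf u^\circ$. There $\theta_1=4$, so every maximum in $G$ is attained strictly by its second entry. The violation is $12B^2$, and the added vector is $\mathbf g^\circ=(3B,0,\mathbf 0)$. From now on $\mathbf g^\circ$ dominates $\mathbf 0$, because $u_1$ will stay positive. Put $\mathbf u_t=(B,B,\mathbf y_t)$. The second round moves to $\mathbf u_0$ and stays there.

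At $\mathbf u_t$ we have $\theta_1=\theta_2=1$, and no maximum in $G$ is tied. The last maximum is attained by its first entry exactly when $y_{t+1,k}\ne y_{t,k}$, and the other maxima always are. Let $\mathbf g_t=\nabla G(\mathbf u_t)$ and $\Delta_t(\mathbf u)=\langle\mathbf g_t-\mathbf g^\circ,\mathbf u\rangle$. Exactly $(N-\langle\mathbf y_t,\mathbf y_{t+1}\rangle)/2$ entries change sign, so

$$\Delta_t(\mathbf u)=\langle0.8\mathbf y_t-0.3\mathbf y_{t+1}+\mathbf r_t,\ \mathbf w\rangle+N\theta_2-(1.05+\rho_t)N\theta_1,$$

where $|\mathbf r_t|_\infty\le0.6\delta$ and $|\rho_t|\le0.3\delta$. The point $\mathbf u_t'=\nabla H(\mathbf u_t)-\mathbf g_t=\mathbf u_t-(\mathbf g_t-\mathbf g^\circ)$ therefore has

$$\theta_1=1+(1.05+\rho_t)\delta,\qquad\theta_2=1-\delta,\qquad\mathbf w=0.2\mathbf y_t+0.3\mathbf y_{t+1}-\mathbf r_t .$$

In particular, its $\mathbf w$ part has signs $\mathbf y_{t+1}$. By near orthogonality, $\Delta_s/N$ takes the following values, each up to an error of at most $10\delta=0.01$.

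| | $s=t$ | $s=t-1$ | $s\le t-2$ |
|---|---|---|---|
| at $\mathbf u_t$ | $0.75$ | $-0.35$ | $-0.05$ |
| at $\mathbf u_t'$ | $0.02$ | $-0.11$ | $-0.05$ |

Suppose that a round ends at $\mathbf u_t$ with $\Gamma=\{\mathbf 0,\mathbf g^\circ,\mathbf g_0,\dots,\mathbf g_{t-1}\}$. By the first row and the homogeneity of $G$, its violation is $\Delta_t(\mathbf u_t)\ge0.7N$. It adds $\mathbf g_t$.

By the second row, $\mathbf g_t$ attains the maximum at $\mathbf u_t'$, so the next step goes to $\mathbf u_t'$. Next, $\nabla H(\mathbf u_t')-\mathbf g^\circ=\mathbf u_{t+1}$. By the first row applied at time $t+1$, the vector $\mathbf g^\circ$ attains the maximum there. So the second step goes to $\mathbf u_{t+1}$. This is a fixed point, since it has the same signs as $\mathbf u_t'$. The lemma follows by induction. □

**4.2 Realization by a Data Set** We now prove Theorem 4.1. Choose the largest $d$ with $N\le C/(10^4\epsilon)$. Then $N=\Theta(C/\epsilon)$, and $d$ is large when $\epsilon_0$ is small. Write

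$$H(\mathbf u)=\sum_{i=1}^{21N}|\langle\mathbf a_i,\mathbf u\rangle|,\qquad G(\mathbf u)=\sum_{j=1}^{7N}|\langle\mathbf z_j,\mathbf u\rangle| .$$

For $H$, split each $|w_k|$ into $7$ equal parts and each of the other two terms into $7N$. For $G$, split each of the first two terms into $N$ equal parts and use $\max\{|x|,|y|\}=(|x+y|+|x-y|)/2$. For large $N$, all these vectors have norm at most $1$. Their inner products with the points in Lemma 4.2 are at most $12/\delta$ in absolute value.

The data set consists of the *inner* samples $\pm(0,\mathbf a_i/2)$ and the *outer* samples $\pm(\sqrt{5/C},\pm\mathbf z_j/2)$, with all sign choices. These $n=70N$ samples lie in the unit ball. Write $\mathbf v=(\mu\sqrt{C/5},\lambda\mathbf u)$ with $\lambda=C/n=O(\epsilon)$. Suppose first that $l=0$, which forces $b=0$. The outputs are

$$\pm\tfrac\lambda2\langle\mathbf a_i,\mathbf u\rangle\qquad\text{and}\qquad\pm\big(\mu\pm\tfrac\lambda2\langle\mathbf z_j,\mathbf u\rangle\big).$$

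For small $\epsilon_0$, each term containing $\lambda$ is at most $0.1$ in absolute value at all points in Lemma 4.2.

Take the labels of a hyperplane $(\hat\mu,\hat{\mathbf u})$, where $\hat\mu\ge1$ and $\hat{\mathbf u}$ is one of those points. Three kinds of non-zero constraints will arise, and each selects all the inner samples. The left-hand side of such a constraint in (2.2) is $0.6-\frac\lambda n\langle\nabla H(\hat{\mathbf u}),\mathbf u\rangle$ plus the following term:

- $0.4(1-\mu)$, if it selects all outer samples;
- $0$, if it selects no outer sample;
- $0.2(1-\mu)+\frac\lambda n\langle\mathbf g,\mathbf u\rangle$ with $\mathbf g=\sum_j\sigma_j\mathbf z_j$, if it selects the pairs $\pm(\sqrt{5/C},-\sigma_j\mathbf z_j/2)$ for some signs $\sigma_j$.

The regularizer is $C\mu^2/10+\lambda^2|\mathbf u|^2/2$. Also, $\frac\lambda n|\langle\nabla H(\hat{\mathbf u}),\mathbf u\rangle|\le0.06$ at the points in question.

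The first round of Algorithm 1 returns $\mathbf v=\mathbf 0$ and adds the constraint of the first kind. Initialize the second round at any hyperplane with the same labels as $(\mu,\mathbf u)=(1,\mathbf u^\circ)$. One CCCP step gives the fixed point $(2,\mathbf u^\circ)$, with positive slack. All outer samples now lie outside the margin. So the constraint of the second kind is added, with violation $0.4$.

In later rounds, let $\Gamma$ consist of $\mathbf 0$ and the vectors $\mathbf g$ of the constraints of the third kind. Ignoring $\xi\ge0$ for the moment, problem (2.2) minimizes

$$C\Big(\frac{\mu^2}{10}+0.6+0.2(1-\mu)\Big)+\lambda^2\Big(\frac{|\mathbf u|^2}2-\langle\nabla H(\hat{\mathbf u}),\mathbf u\rangle\Big)+\max\Big\{0.2C|1-\mu|,\ \lambda^2\max_{\mathbf g\in\Gamma}\langle\mathbf g,\mathbf u\rangle\Big\}.$$

For every $\mathbf u$ the best $\mu$ is $1$. What remains is $\lambda^2$ times (4.8), plus a constant. The slack at the minimizer is at least $0.54$, so $\xi\ge0$ holds.

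At $\mu=1$, the most violated constraint is of the third kind, with $\sigma_j=\operatorname{sgn}\langle\mathbf z_j,\mathbf u\rangle$ and hence $\mathbf g=\nabla G(\mathbf u)$. Algorithm 1 therefore follows the reduced process exactly, with violations multiplied by $\lambda^2/C$. By Lemma 4.2, for $T$ rounds these violations are at least

$$\frac{0.7N\lambda^2}C=\frac C{7000N}>\epsilon .$$

Finally, let $l>0$. Every constraint above selects antipodal pairs with opposite labels, so $b$ cancels from these constraints and does not affect $\mathbf v$ or $\xi$. The labels, the selected constraints and the stopping tests are decided by finitely many strict inequalities. They are unchanged when $|b|\le l/n$ is small enough. Since $T\ge\exp(C/(A\epsilon))$, Theorem 4.1 follows. □

The last paragraph also shows that any $l$ is allowed if the solver returns $b=0$ whenever that value is optimal.

## 5 The Multi-Class Case

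We now turn to the formulation with $m\ge2$ classes in [16, Eq. (4.34)], using a single kernel and $l>0$. Class $j$ has a weight vector $\mathbf v^j$ and scores $f_{ij}=\langle\mathbf v^j,\Phi(\mathbf x_i)\rangle$, subject to $|\sum_i(f_{ij}-f_{ij'})|\le l$ for all $j,j'$. We consider weights for which each label $y_i=\arg\max_jf_{ij}$ is unique. A constraint is a vector $\mathbf c\in\{0,1,\dots,m\}^n$, and

$$L_{\mathbf c}=\frac1n\sum_{i:\ c_i\notin\{0,y_i\}}(1-f_{iy_i}+f_{ic_i}).$$

Define $F$, $F_\Omega$ and $\epsilon$-sufficiency as before, with regularizer $\frac12\sum_j|\mathbf v^j|^2$ and with infima in place of minima. Here even the independence of $n$ is lost.

**THEOREM 5.1.** *Let $\epsilon\le1/(4m)$ and $n\ge C/\epsilon$, and let $\Phi(\mathbf x_i)=\mathbf e_i$. Then every $\epsilon$-sufficient set has size at least $\exp(n/(2m^2))$.*

*Proof.* Let $\mathbf f_i=(f_{i1},\dots,f_{im})$. Its two largest entries differ by at most $\sqrt2|\mathbf f_i|$, so

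$$F\ge\sum_i\Big[\tfrac12|\mathbf f_i|^2+\frac Cn\big(1-\sqrt2|\mathbf f_i|\big)\Big]\ge C-\frac{C^2}n\ge C(1-\epsilon).$$

Thus $\inf F_\Omega\ge C(1-2\epsilon)\ge C(1-\frac1{2m})$.

Given $\mathbf y\in\{1,\dots,m\}^n$, take $\mathbf v^j=\tau\sum_{i:y_i=j}\mathbf e_i$. For small $\tau>0$, these weights are feasible and induce the labels $\mathbf y$. Letting $\tau\to0$ shows that some $\mathbf c\in\Omega$ has $c_i\notin\{0,y_i\}$ for at least $(1-\frac1{2m})n$ indices.

For fixed $\mathbf c$ and uniform $\mathbf y$, the events $c_i\notin\{0,y_i\}$ are independent, and each has probability at most $1-1/m$. By Hoeffding's inequality, each $\mathbf c$ serves at most a fraction $\exp(-n/(2m^2))$ of the labelings. □

The difference from Theorem 3.1(a) lies in the constraints. A multi-class constraint names a competing class for each sample, and its term for that sample drops to zero as soon as the named class wins. The Lipschitz property behind Lemma 3.1 therefore fails.

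## 6 Conclusions

We have shown that two-class MKC with $\ell_2$ kernel weights needs $\exp(\Theta(C/\epsilon))$ cutting planes in the worst case, whether the relaxations are solved globally or by the warm-started CCCP. With $\ell_1$ weights, the size of a sufficient working set must also depend on the number of kernels. In the multi-class formulation, it can be exponential in the sample size.

These are asymptotic worst-case statements with unoptimized constants, and they do not conflict with the fast convergence observed in [16]. The exponents in Theorem 3.1 match when $p$ is bounded away from $1$, and also when $C$ is bounded and $M\ge\epsilon^{-4}$. We have not determined the joint dependence when $C\to\infty$ and $p\to1$ together.
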